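# The true order of two- and three-step iterations with vector coefficients on almost all large nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterations with one matrix inversion, whose coefficients are built from componentwise quotients of residuals, have been reported to have orders four to eight for nonlinear systems. Their denominators vanish arbitrarily close to the solution, so the classical local theory does not apply. We determine their actual order for $n\ge 40$ equations (two steps) and $n\ge 81$ equations (three steps). We assume a second-order accurate divided difference and an explicit spectral condition on the Jacobian at the solution. For any smooth weights equal to one at the origin, and for almost every second derivative at the solution, the iterations converge from a set of starting points of density one. The order is exactly three for two steps and exactly four for three steps, the same as without coefficients. The proof rests on a sharp convergence criterion for iterations with small denominators. We also give a polynomial system on which the reported seventh- and eighth-order methods diverge to infinity from a set of density one at a simple solution.

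*Mathematics Subject Classification:* 65H10, 37N30.

*Key Words and Phrases:* Derivative-free iterations, Vector coefficients, Order of convergence, Small denominators, Nonlinear system.

## 1. Introduction

Since 2020, scalar multipoint methods have been carried over to systems $F(x)=0$ by reading products and quotients of vectors componentwise [1–5]. Related schemes use quotients of norms [6]. Zhanlav and Otgondorj [1] obtain in this way derivative-free iterations with one matrix inversion, and report orders from four to eight. Without coefficients, the two- and three-step iterations have orders three and four [7]. The reported gain would thus bring the optimal scalar orders of Kung and Traub [8, 9] to systems at almost no cost. The general barrier of Castro Marín [10] does not exclude this: for one Jacobian and two or three values of $F$, it allows orders four and eight.

It is known that a method can lose order in passing from one equation to a system [11, 12]. Here there is a second difficulty. The coefficients have poles on hypersurfaces through the solution, and an orbit may approach these at any step. A Taylor expansion of one step therefore proves neither convergence nor an order. To our knowledge, no convergence theorem that accounts for these poles has been available. We prove one for almost all large systems. It shows that the iterations do converge from most nearby points, but that the coefficients add nothing to the order. In particular, the orders stated in Theorems 1, 4, 6 and Remark 5 of [1] do not hold for general systems.

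Three ideas are borrowed. Convergence domains of density one appear in Griewank's work on Newton's method at singular solutions [13]. Controlling iterated volumes through sublevel sets of the Jacobian determinant comes from complex dynamics [14, 15]. Revealing a Gaussian operator step by step along an iteration is Bolthausen's technique [16].

Section 2 derives the error equation and shows that the poles are not removable. Section 3 proves the convergence criterion, in any dimension. Section 4 contains the main result, Theorem 3. Under the spectral condition (4.1), it gives order three for two steps if $n\ge40$, and order four for three steps if $n\ge81$. Section 5 explains the experiments of [1] and gives the example of divergence.

## 2. Error equation of the two- and three-step iterations

Products and quotients of vectors are componentwise, $[v]_i$ is the $i$-th component of $v$, and norms are Euclidean. Fix $\gamma\in\mathbb R$ and consider

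$$
\begin{aligned}
w_k&=x_k+\gamma F(x_k), & D_k&=[x_k,w_k;F],\\
y_k&=x_k-D_k^{-1}F(x_k), & z_k&=y_k-T_k\,D_k^{-1}F(y_k).
\end{aligned}\tag{2.1}
$$

The two-step ($m=2$) and three-step ($m=3$) iterations are, respectively,

$$
x_{k+1}=z_k\qquad\text{and}\qquad x_{k+1}=z_k-H_k\,D_k^{-1}F(z_k).\tag{2.2}
$$

We write either one as $x_{k+1}=\Phi(x_k)$. The vector coefficients are $T_k=\mathcal T(\Theta_k,r_k)$ and $H_k=\mathcal H(\Theta_k,r_k,S_k)$, where

$$
\Theta_k=\frac{F(y_k)}{F(x_k)},\qquad r_k=\frac{F(y_k)}{F(w_k)},\qquad S_k=\frac{F(z_k)}{F(y_k)}.
$$

The weights $\mathcal T,\mathcal H$ are scalar functions applied componentwise. They are smooth near the origin, with Taylor expansions

$$
\mathcal T=1+a_1\Theta+a_2r+\cdots,\qquad \mathcal H=1+a_3\Theta+a_4r+a_5S+\cdots.\tag{2.3}
$$

The numbers $a_i$ and the higher terms are arbitrary. This class contains the four methods tested in [1], all of which use $\mathcal T=1+\Theta+r$. They are listed in Table 1, where $\beta$ is a constant.

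Table 1: The methods tested in [1]

| Method | $m$ | $\mathcal H$ | Order in [1] | Order in Theorem 3 |
|---|---|---|---|---|
| M4 | 2 | – | 4 | 3 |
| M6 | 3 | $\mathcal T$ | 6 | 4 |
| M7 | 3 | $\mathcal T+\Theta r+S$ | 7 | 4 |
| M8 | 3 | $\mathcal T+\Theta r+(\Theta+r)((\beta-1)\Theta^2-r^2)+(1+2\Theta+2r)S$ | 8 | 4 |

We place the solution at $0\in\mathbb R^n$ and assume that $F$ is $C^\infty$ near it. Write

$$
F(x)=J\big(x+C(x,x)\big)+O(\|x\|^3),\qquad G=I+\gamma J,\qquad A=I+G,
$$

where $C$ is a symmetric bilinear map. Throughout, $J$ and $G$ are nonsingular. We assume that $D(x)=[x,w;F]$, with $w=x+\gamma F(x)$, is smooth in $x$ and satisfies

$$
D(x)=F'\Big(\frac{x+w}{2}\Big)+O(\|x\|^2).\tag{2.4}
$$

This is expansion (2.9) of [1]. It holds for the operator $\int_0^1F'(x+t(w-x))\,dt$. The case $\gamma=0$, $D(x)=F'(x)$ is allowed.

We need expansions that remain valid close to the poles.

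DEFINITION 1. Let $Q$ be a homogeneous rational function of degree $d$, possibly zero, with scalar, vector or matrix values. We write $\Psi\simeq_d Q$ if there are $K\ge1$ and a nonzero homogeneous polynomial $Z$, with $\zeta(x):=|Z(x/\|x\|)|\le1$, such that the following holds. On the set $0<K\|x\|<\zeta(x)^K$, both $\Psi$ and $Q$ are defined and $C^1$, and

$$
\|\Psi(x)-Q(x)\|+\|x\|\,\|\Psi'(x)-Q'(x)\|\le K\|x\|^{d+1}\zeta(x)^{-K}.\tag{2.5}
$$

The property persists if $K$ is increased or $Z$ receives further normalized factors. By including denominators among these factors, we may assume that any finitely many homogeneous rational functions $P$ satisfy

$$
\|P^{(i)}(x)\|\le K\|x\|^{\deg P-i}\zeta(x)^{-K},\qquad i=0,1,2.\tag{2.6}
$$

Taking $P=\|Q\|^{-2}$ gives a lower bound for $\|Q\|$ when $Q\not\equiv0$.

LEMMA 1. *(i) The relation $\simeq$ is compatible with sums of equal degree, with products, and with reciprocals of scalar functions for which $Q\not\equiv0$. Also, $\Psi\simeq_{d+1}Q$ implies $\Psi\simeq_d0$.*

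*(ii) If $\Psi\simeq_1Q$ and $f$ is smooth near $0$, then $f(\Psi)-f(0)\simeq_1f'(0)Q$.*

*(iii) If $\Psi_i\simeq_{d_i}Q_i$ take values in $\mathbb R^n$, $d_i\ge1$, and $\det Q_1'\not\equiv0$, then $\Psi_2\circ\Psi_1\simeq_{d_1d_2}Q_2\circ Q_1$.*

*Proof.* Choose a common $Z$ for the given functions. Each remainder carries an extra factor $K_0\|x\|\zeta^{-K_0}$ with $K_0$ fixed. On the set $K\|x\|<\zeta^K$, this factor is below any prescribed positive multiple of a power of $\zeta$ once $K$ is large. Hence (i) and (ii) follow from (2.6), the product and quotient rules, and Taylor's formula.

For (iii), let $Z_2,\zeta_2$ belong to $\Psi_2$. The image of $Q_1$ has interior points, so $Z_2\circ Q_1\not\equiv0$. Applying (2.6) to $Q_1$, $\|Q_1\|^{-2}$ and $1/(Z_2\circ Q_1)$ gives $\zeta_2(Q_1(x))\ge\zeta(x)^{K_1}/K_1$ for some $K_1$. For large $K$, the same bound holds up to a factor two on the segment from $Q_1(x)$ to $\Psi_1(x)$. This segment then lies in the set where (2.5) holds for $\Psi_2$. The claim follows from the chain rule and the mean value theorem for $Q_2$ and $Q_2'$. $\square$

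Define homogeneous rational maps of degrees two, three and four by

$$
\begin{aligned}
q_1&=C(x,Gx),\\
q_2&=C(Ax,q_1)-\Big(a_1\frac{Jq_1}{Jx}+a_2\frac{Jq_1}{JGx}\Big)q_1,\\
q_3&=C(Ax,q_2)-\Big(a_3\frac{Jq_1}{Jx}+a_4\frac{Jq_1}{JGx}+a_5\frac{Jq_2}{Jq_1}\Big)q_2.
\end{aligned}\tag{2.7}
$$

LEMMA 2. *If $m=3$, suppose that no component of $Jq_1$ vanishes identically. Then $\Phi\simeq_{m+1}q_m$.*

*Moreover, let $\|x\|=1$, $\|C\|\le M$ and $0<b\le1$. If all components of $Jx$, $JGx$ and $Jq_1$ have modulus at least $b$, then*

$$
\|q_m(x)\|\le Kb^{1-m},\tag{2.8}
$$

*where $K$ depends only on $J,\gamma,M$ and the $a_i$.*

*Proof.* We have $v-D(x)^{-1}F(v)=B(x,v)v$, where by (2.4) the smooth matrix $B$ satisfies

$$
B(x,v)=I-D(x)^{-1}\!\int_0^1F'(tv)\,dt=C(Ax-v,\cdot)+O(\|x\|^2+\|v\|^2).
$$

Hence $y=B(x,x)x\simeq_2q_1$. By Lemma 1, $\Theta\simeq_1Jq_1/Jx$ and $r\simeq_1Jq_1/JGx$. Therefore

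$$
z=B(x,y)y-(T-\mathbf 1)D^{-1}F(y)\simeq_3q_2 .
$$

For $m=3$ we then get $S\simeq_1Jq_2/Jq_1$ and

$$
\Phi=B(x,z)z-(H-\mathbf 1)D^{-1}F(z)\simeq_4q_3 .
$$

For (2.8), note that $q_1=O(1)$. By (2.7), both $q_2$ and $q_2/Jq_1$ are $O(b^{-1})$. Writing the last term of $q_3$ as $a_5(Jq_2)(q_2/Jq_1)$, we obtain $q_3=O(b^{-2})$. $\square$

For $n=1$ and $a_1=a_2=1$, the two terms of $q_2$ cancel, which is why the scalar order is four. For $n>1$, the first term applies a full matrix to $q_1$, while the second applies a diagonal one. The passage from (2.3) to (2.13) in [1] treats these two matrices as equal. Their difference can even be unbounded.

THEOREM 1. *Suppose that, for some $i$, none of the polynomials $[JGx]_i$, $[Jq_1]_i$, $[q_1]_i$ vanishes identically on the hyperplane $[Jx]_i=0$. Then the map $\Phi$ of M4 is unbounded in every neighbourhood of the solution. Moreover, for almost every unit vector $\omega$, the quotient $\|\Phi(h\omega)\|/h^3$ has a finite positive limit as $h\downarrow0$.*

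*Proof.* Choose $\omega$ in the hyperplane at which the three polynomials are nonzero. The implicit function theorem gives points $x(h)=h\omega+O(h^2)$ with $[F(x(h))]_i=0$. For small $h>0$, the continuous functions $[F(w)]_i$, $[F(y)]_i$ and $[D^{-1}F(y)]_i$ are nonzero at $x(h)$.

Since $J$ and $JG$ are nonsingular, the points where no denominator vanishes are dense near $0$. Let $x\to x(h)$ through such points. Then $|[\Theta]_i|\to\infty$ while $[r]_i$ stays bounded, so $\|\Phi(x)\|\to\infty$.

Finally, $[q_2]_i$ has a pole on the hyperplane, so $q_2\not\equiv0$. Lemma 2 gives the last assertion. $\square$

REMARK 1. *If $\gamma\ne0$ and $J$ is not diagonal, the hypothesis holds for almost every $C$. Indeed, take a row $i$ of $J$ with a nonzero off-diagonal entry. On the hyperplane, $[JGx]_i=\gamma\sum_{j\ne i}J_{ij}[Jx]_j\not\equiv0$. At a fixed $x\neq0$, the other two polynomials are nonzero linear forms in $C$.*

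## 3. Convergence in the presence of small denominators

By Theorem 1, we cannot expect a ball of convergence. We use the following substitute.

DEFINITION 2. The iteration $\Phi$ has *typical order* $p$ if there is $\alpha>0$ with the following property. For all small $\rho$, every $x_0$ in the ball $\|x_0\|\le\rho$, outside a subset of relative Lebesgue measure at most $\rho^\alpha$, generates a well-defined infinite sequence of nonzero iterates with

$$
x_k\to0,\qquad \frac{\log\|x_{k+1}\|}{\log\|x_k\|}\to p .
$$

Such sequences have R-order exactly $p$. Since $\log\|F(x_k)\|=\log\|x_k\|+O(1)$, the computational order (ACOC) used in [1] also tends to $p$.

For a map $Q$ put

$$
j_Q(x)=\frac{|\det Q'(x)|\,\|x\|^n}{\|Q(x)\|^n}.
$$

This is the Jacobian of $Q$ with respect to the scale-invariant measure $d\nu=dx/\|x\|^n$. It is multiplicative under composition. For homogeneous $Q$ it depends only on the direction of $x$. Powers of maps denote iterates.

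THEOREM 2. *Let $\Phi$ be any map into $\mathbb R^n$ with $\Phi\simeq_pR$, where $p\ge2$ and $\det R'\not\equiv0$. Suppose that for some $N\ge1$ and some $c>1/(p^N-1)$,*

$$
\int_{\|\omega\|=1}j_{R^N}(\omega)^{-c}\,d\omega<\infty.\tag{3.1}
$$

*Then $\Phi$ has typical order $p$.*

We use the inequality of Carbery and Wright [17]. If $f\not\equiv0$ is a polynomial of degree at most $d$ and $g$ is a standard Gaussian vector, then

$$
\mathbb P\big(|f(g)|\le t\,(\mathbb Ef(g)^2)^{1/2}\big)\le K_d\,t^{1/d},\qquad t>0.\tag{3.2}
$$

*Proof of Theorem 2.* Put $\Psi=\Phi^N$, $Q=R^N$ and $P=p^N$. By Lemma 1, $\Phi^l\simeq_{p^l}R^l$ for $1\le l\le N$. Choose one nonconstant $Z$ for all these relations, such that (2.6) also holds for $R^l$, $\|R^l\|^{-2}$ and $(Q')^{-1}$. The constant $K$ may grow from line to line.

*Step 1: one block of $N$ iterations.* Let

$$
O=\{x:\ 0<\|x\|<\varepsilon,\ \ \zeta(x)>\|x\|^\varepsilon\}.
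$$

We claim that, for small $\varepsilon$, the following hold on $O$:

(a) $\big|\log\|\Phi^l(x)\|-p^l\log\|x\|\big|\le K\big(1+\log(1/\zeta(x))\big)$ for $l\le N$;

(b) $j_\Psi(x)\ge j_Q(x)/2$;

(c) $\Psi$ takes each value at most $d_0$ times, for some constant $d_0$.

Let $x\in O$ and $h=\|x\|$. On the ball $\|x'-x\|\le h^{3/2}$ we have $\zeta\ge h^\varepsilon/2$. For small $\varepsilon$, each of the finitely many products of constants and negative powers of $\zeta$ that occur below is at most $h^{-1/8}$. Thus (2.5) and (2.6) give, on this ball,

$$
\|Q'(x)^{-1}Q'(x')-I\|\le h^{1/4},\qquad \|Q'(x)^{-1}\Psi'(x')-I\|\le h^{1/4}.
$$

They also give

$$
\|\Phi^l(x)-R^l(x)\|\le h^{1/4}\|R^l(x)\|,\qquad \|Q'(x)^{-1}(\Psi(x)-Q(x))\|\le h^{15/8}.
$$

These estimates and (2.6) imply (a) and (b). They also show that $\Psi$ is injective on the ball. By the contraction principle, there is a regular point $\tilde x$ of $Q$ with $Q(\tilde x)=\Psi(x)$ and $\|\tilde x-x\|\le h^{3/2}/2$.

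Suppose two points of $O$ have the same image and the same $\tilde x$. Then the one of smaller norm lies in the ball of the other, so they coincide. By Bézout's theorem, the number of regular solutions of $Q(\tilde x)=v$ is bounded independently of $v$. This proves (c).

By (b), (c) and the change of variables formula, every Borel set $E$ satisfies

$$
\nu\{x\in O:\ j_Q(x)\ge t,\ \Psi(x)\in E\}\le\frac{2d_0}{t}\,\nu(E).\tag{3.3}
$$

*Step 2: removing bad directions.* Put $a=c\deg Z$. Call a direction *$t$-bad* if $\zeta<t^a$ or $j_Q<t$. By (3.2) applied to $Z$, and by (3.1) with Markov's inequality, the $t$-bad directions have spherical measure at most $Kt^c$.

Choose $\lambda$ with $1+1/c<\lambda<P$, and a small $\eta>0$. Put

$$
L=\log(1/\rho),\qquad t_k=\exp(-\eta L\lambda^k).
$$

Let $E_0=\{\rho/2<\|x_0\|\le\rho\}$. Let $E_{k+1}$ consist of those $x_0\in E_k$ for which the direction of $\Psi^k(x_0)$ is not $t_k$-bad.

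We show by induction that $\Psi^k$ is defined on $E_k$ and that $L_k=-\log\|\Psi^k(x_0)\|$ satisfies

$$
\tfrac12LP^k\le L_k\le2LP^k.\tag{3.4}
$$

For $x_0\in E_{k+1}$ and $2a\eta<\varepsilon$, we have

$$
\log\frac1{\zeta(\Psi^k(x_0))}\le a\eta L\lambda^k<\varepsilon L_k,\tag{3.5}
$$

so $\Psi^k(x_0)\in O$. By (a), $|L_{k+1}-PL_k|\le K(1+a\eta L\lambda^k)$. Summing these inequalities gives

$$
\big|L_{k+1}P^{-k-1}-L_0\big|\le K+\frac{Ka\eta L}{P-\lambda}\le\frac L4,
$$

provided $\eta$ is small and $L$ is large. This proves (3.4).

*Step 3: the measure removed.* By (3.4), $\Psi^k$ maps $E_k\setminus E_{k+1}$ into a set of $\nu$-measure at most $KLP^kt_k^c$. Applying (3.3) $k$ times, we get

$$
\nu(E_k\setminus E_{k+1})\le\frac{(2d_0)^k\,KLP^k\,t_k^c}{t_0\cdots t_{k-1}}\le KL(2d_0P)^k\exp(-\theta\eta L\lambda^k),
$$

where $\theta=c-1/(\lambda-1)>0$. For small $\rho$, the sum over $k\ge0$ is at most $\rho^{\theta\eta/2}$. Summing over dyadic shells gives the measure bound in Definition 2.

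Finally, let $x_0$ lie in all the sets $E_k$. Since $\lambda<P$, the left side of (3.5) is $o(L_k)$. Then (a) gives

$$
-\log\|x_{kN+l}\|=p^lL_k(1+o(1)),\qquad 0\le l\le N,
$$

and the theorem follows. $\square$

REMARK 2. *The threshold $1/(p^N-1)$ cannot be lowered. Take $\Phi(u,v)=R(u,v)=(u^{p+1}/v,\ uv^{p-1})$. The slope $s=v/u$ is sent to $s^p$, so (3.1) holds for every $N$ and every $c<1/(p^N-1)$. However,*

$$
\log|u_k|=p^k\Big(\log|u_0|-\frac kp\log|s_0|\Big),
$$

*so every orbit with $0<|v_0|<|u_0|$ tends to infinity.*

## 4. The order on almost all systems

We now verify (3.1) for $R=q_m$ and $p=m+1$. A single step is not enough for this. For example, near a pole the map of M4 sends almost a whole hyperplane of directions close to one coordinate axis, and $j_R$ vanishes there to an order that grows with $n$. We therefore follow many steps. We show that the admissible exponent $c$ decreases no faster than a constant times $m^{-N}$, while the required exponent decreases like $(m+1)^{-N}$.

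Assume that the eigenvalues $\lambda_i$ of $J$ satisfy

$$
\lambda_i\ne0,\qquad \gamma\lambda_i\ne-2,\qquad \gamma(\lambda_i+\lambda_j)\ne-2\qquad\text{for all } i,j.\tag{4.1}
$$

This holds for almost every $J$, and for every nonsingular $J$ with $|\gamma|\,\|J\|<1$. It implies that $G$ and $A$ are nonsingular.

Let $\mathrm{Sym}$ be the space of symmetric $n\times n$ matrices with the Frobenius norm. Put $u\odot v=(uv^T+vu^T)/2$, so that $\|u\odot v\|\ge\|u\|\|v\|/\sqrt2$. We regard $C$ as a linear map $\mathrm{Sym}\to\mathbb R^n$ by setting $C(u\odot v)=C(u,v)$. By (4.1), the operator $\mathcal L\tau=(G\tau+\tau G^T)/2$ is invertible on $\mathrm{Sym}$. It satisfies $\mathcal L(x\odot x)=x\odot Gx$.

LEMMA 3. *Assume (4.1) and $(m+1)N<n$, and put*

$$
\Gamma=2mn\,\frac{m^N-1}{m-1}.
$$

*For almost every $C$, no component of $Jq_1$ vanishes identically, $\det R'\not\equiv0$, and (3.1) holds for all $0<c<1/(\Gamma+N)$.*

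*Proof.* Let $C$ be standard Gaussian, so that its values on an orthonormal basis of $\mathrm{Sym}$ are independent standard Gaussian vectors. Let $X_0$ be a standard Gaussian vector independent of $C$, and put

$$
\omega_k=X_k/\|X_k\|,\qquad X_{k+1}=R(\omega_k),\qquad 0\le k<N.
$$

Fix $M\ge1$ and let $\Omega=\{\|C\|\le M,\ \|X_0\|\le M\}$. The signs $\lesssim$ and $\gtrsim$ denote inequalities that hold on $\Omega$ up to positive nonrandom constants.

*Step 1: revealing $C$.* By (2.7), computing $R(\omega)$ requires the values of $C$ on $m$ successive tensors:

$$
\omega\odot G\omega,\quad A\omega\odot q_1,\quad\dots,\quad A\omega\odot q_{m-1}.
$$

We reveal these values one at a time along the orbit. Each tensor $\tau$ is determined by what has already been revealed, which we call the past. Let $U$ be the span of the tensors preceding $\tau$. By rotation invariance and induction, the restriction of $C$ to $U^\perp$ is standard Gaussian conditionally on the past. Hence the vector computed from $C(\tau)$ has the form

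$$
\mu+\sigma g,\qquad \sigma=\operatorname{dist}(\tau,U).\tag{4.2}
$$

Here $\mu$ and $\sigma$ are determined by the past, and $g$ is conditionally standard Gaussian. Since $g$ is the value of $C$ on a unit tensor, $\|g\|\le M$ on $\Omega$. The vector $X_0$ also has the form (4.2), with $\mu=0$ and $\sigma=1$.

In step $k$, write $\omega=\omega_k$, and let $\sigma_j$ be the number $\sigma$ belonging to $q_j$. To the vectors $X_k,q_1,\dots,q_{m-1}$ we shall attach numbers $u_{k,0},\dots,u_{k,m-1}\in[0,1]$. Each is known once its vector is revealed. Conditionally on the past of that vector, each satisfies

$$
\mathbb P(u_{k,j}\le t\mid\text{past})\le Kt\tag{4.3}
$$

with nonrandom $K$. All auxiliary choices below are made measurably. The estimates also show, inductively, that almost surely every $\sigma$ is positive and no denominator vanishes.

*Step 2: the vector $X=X_k=\mu+\sigma g$.* Let $U$ now be the span of the tensors used in the steps before step $k$. It is known before $g$ is revealed, and $\dim U\le mk<n$.

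There is a unit tensor $\Lambda\perp\mathcal L^{-1}U$ with $\|\Lambda\mu\|\ge\|\mu\|/\sqrt2$. This is clear if $\mu=0$. Otherwise the $n$-dimensional space $\mu\odot\mathbb R^n$ contains a tensor $\Lambda=\mu\odot v/\|\mu\odot v\|$ orthogonal to $\mathcal L^{-1}U$, with $\|v\|=1$. For it, $v^T\Lambda\mu=\|\mu\odot v\|\ge\|\mu\|/\sqrt2$.

The quadratic polynomial $X^T\Lambda X$ in $g$ has variance

$$
4\sigma^2\|\Lambda\mu\|^2+2\sigma^4\ge\sigma^2(\sigma+\|\mu\|)^2 .
$$

By (3.2), the number

$$
u_{k,0}=\min\Bigg\{1,\ \min_i\frac{|[JX]_i|}{\sigma},\ \min_i\frac{|[JGX]_i|}{\sigma},\ \Big(\frac{|X^T\Lambda X|}{\sigma(\sigma+\|\mu\|)}\Big)^{1/2}\Bigg\}
$$

therefore satisfies (4.3). On $\Omega$ we have $\|X\|\le M(\sigma+\|\mu\|)$. Consequently,

$$
\begin{gathered}
|[J\omega]_i|,\ |[JG\omega]_i|\ \ge\ u_{k,0}\frac{\sigma}{\|X\|},\\
\sigma_1=\operatorname{dist}\big(\mathcal L(\omega\odot\omega),U\big)\gtrsim\frac{|X^T\Lambda X|}{\|X\|^2}\gtrsim u_{k,0}^2\frac{\sigma}{\|X\|}.
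\end{gathered}\tag{4.4}
$$

*Step 3: the vectors $q_j$, $1\le j\le m-1$.* Let $W$ be spanned by the following vectors:

- $\omega_i$ and $G\omega_i$ for $i\le k$;
- the vectors $q_1,\dots,q_{m-1}$ of all earlier steps;
- the vectors $q_1,\dots,q_{j-1}$ of the current step;
- $A^{-1}\omega_k$.

Then $\dim W\le(m+1)(k+1)<n$, and $W$ is known before $q_j$ is revealed. Choose a unit vector $\varphi\perp W$ and put

$$
u_{k,j}=\min\Big\{1,\ \frac{|\varphi^Tq_j|}{\sigma_j},\ \min_i\frac{|[Jq_j]_i|}{\sigma_j}\Big\}.
$$

This number satisfies (4.3). Every tensor $\tau$ used so far, including the one that produced $q_j$, has both factors in $W$. Hence $\tau\varphi=0$, and

$$
\sigma_{j+1}\ge\|(A\omega\odot q_j)\varphi\|=\tfrac12\|A\omega\|\,|\varphi^Tq_j|\gtrsim u_{k,j}\sigma_j.\tag{4.5}
$$

For $j=m-1$, write $\delta_k=\varphi^Tq_{m-1}$.

Define $b_{-1}=1$ and

$$
b_k=u_{k,0}^2\,u_{k,1}\cdots u_{k,m-1}\,b_{k-1}^m.\tag{4.6}
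$$

We claim that the number $\sigma$ belonging to $X_k$ satisfies $\sigma/\|X_k\|\gtrsim b_{k-1}^m$. This holds for $k=0$. Suppose it holds for $k$. By (4.4) and (4.5), the numbers $\sigma_m$, $|\delta_k|$ and the moduli of all components of $J\omega$, $JG\omega$, $Jq_1$ are $\gtrsim b_k$. With (2.8), this gives

$$
\|R(\omega_k)\|\lesssim b_k^{1-m},\qquad |\delta_k|\gtrsim b_k.\tag{4.7}
$$

Hence $\sigma_m/\|X_{k+1}\|\gtrsim b_k^m$, which is the claim for $k+1$.

*Step 4: the determinant.* We show that

$$
\chi_k=\frac{|\det R'(\omega_k)|}{|\delta_k|^n}\quad\text{satisfies}\quad \mathbb E\chi_k^{-s}<\infty\quad\text{for }0<s<1.\tag{4.8}
$$

Take $W$ and $\varphi$ from Step 3 with $j=m-1$. Condition on everything revealed up to and including $q_{m-1}$. Condition also on the values of $C$ on all pairs of vectors orthogonal to $\varphi$.

Choose an orthonormal basis with $e_1=A\omega/\|A\omega\|$ and $e_n=\varphi$, such that $\omega$ and $G\omega$ lie in the span of $e_1,e_2$. The remaining randomness of $C$ consists of the vectors

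$$
g_l=C(\varphi,e_l),\qquad l=1,\dots,n.
$$

They are independent and Gaussian, with covariance $I/2$ or $I$. Put $v_l=A^{-1}e_l$. We claim that

$$
R'(\omega)v_l=\kappa_l\,\delta_k\,g_l+(\text{a function of }g_1,\dots,g_{l-1}),\tag{4.9}
$$

where $\kappa_1=p$ and $\kappa_l=1$ for $l>1$.

For $l=1$, Euler's identity gives $R'(\omega)v_1=pR(\omega)/\|A\omega\|$. By (2.7), $R(\omega)$ equals $\delta_k\|A\omega\|g_1$ plus a fixed vector. This proves (4.9) for $l=1$.

Let $l\ge2$. Differentiating (2.7) gives

$$
\begin{aligned}
q_1'v_l&=C(v_l,G\omega)+C(\omega,Gv_l),\\
q_{j+1}'v_l&=C(e_l,q_j)+C(A\omega,q_j'v_l)+\ell_j(v_l,q_1'v_l,\dots,q_j'v_l),
\end{aligned}
$$

where the linear maps $\ell_j$ are fixed by the conditioning. We examine the terms in turn.

- The operator $C(A\omega,\cdot)$ depends only on $g_1$.
- The vector $q_1'v_l$ depends only on $g_1,g_2$, and only on $g_1$ if $\omega$ is parallel to $A\omega$. In the nonparallel case, $v_2\in\operatorname{span}(\omega,A^{-1}\omega)\subset W$ and $Gv_2=e_2-v_2\in W$, so $q_1'v_2$ is fixed. In all cases $q_1'v_l$ depends only on $g_1,\dots,g_{l-1}$.
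- If $q\perp\varphi$ is fixed, then $C(e_l,q)$ is fixed for $l<n$, and is a combination of $g_1,\dots,g_{n-1}$ for $l=n$. This applies to $q=q_j$ with $j<m-1$, and to $q=q_{m-1}-\delta_k\varphi$.

The only remaining term is $C(e_l,\delta_k\varphi)=\delta_kg_l$. This proves (4.9).

The modulus of a determinant is the product of the distances from each column to the span of the preceding ones. Project column $l$ on a unit normal to the preceding columns. By (4.9),

$$
\chi_k\ge|\det A|\,|\xi_1\cdots\xi_n|,
$$

where $\xi_l$ depends on $g_1,\dots,g_l$ and, given $g_1,\dots,g_{l-1}$, is Gaussian with variance at least $1/2$. For such a variable, $\mathbb E|\xi_l|^{-s}$ is bounded independently of its mean when $s<1$. Successive conditioning gives (4.8).

*Step 5: the moment.* By (4.7), $j_R(\omega_k)^{-1}\lesssim b_k^{-mn}\chi_k^{-1}$. By (4.6), no $u_{k,j}$ has an exponent larger than $\Gamma$ in $\prod_{k<N}b_k^{mn}$. Therefore

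$$
j_{R^N}(\omega_0)^{-1}=\prod_{k<N}j_R(\omega_k)^{-1}\lesssim\Big(\prod_{k,j}u_{k,j}\Big)^{-\Gamma}\prod_{k<N}\chi_k^{-1}.
$$

Let $s=c(\Gamma+N)<1$. By (4.3) and successive conditioning, $\mathbb E\prod u_{k,j}^{-s}<\infty$. Apply Hölder's inequality with one exponent $(\Gamma+N)/\Gamma$ and $N$ exponents $\Gamma+N$. Together with (4.8), it gives

$$
\mathbb E\big[\mathbf 1_\Omega\,j_{R^N}(\omega_0)^{-c}\big]<\infty .
$$

The direction $\omega_0$ is uniform and independent of $C$ and $\|X_0\|$. Fubini's theorem, applied along sequences $M\to\infty$ and $c\uparrow1/(\Gamma+N)$, gives (3.1) for almost every $C$. The two nonvanishing assertions hold because $u_{0,1}>0$ and $\chi_0>0$ almost surely. $\square$

We can now prove the main result.

THEOREM 3. *Fix $\gamma$, any weights (2.3), and a matrix $J$ satisfying (4.1). There is a Lebesgue null set of symmetric bilinear maps with the following property. Let $F$ be any $C^\infty$ system with $F(0)=0$, $F'(0)=J$ and $F''(0)$ outside this set, and let the divided difference satisfy (2.4).*

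*(i) If $n\ge40$, the two-step iteration has typical order exactly three.*

*(ii) If $n\ge81$, the three-step iteration has typical order exactly four.*

*Proof.* Since $F''(0)=2JC$, null sets for $C$ and for $F''(0)$ correspond. Take $N=\lfloor(n-1)/(m+1)\rfloor$, so that

$$
(m+1)N<n\le(m+1)(N+1).
$$

By Lemmas 2 and 3 and Theorem 2, it suffices to check that $\Gamma+N+1<(m+1)^N$. For both $m=2$ and $m=3$,

$$
\Gamma+N+1<\frac{2mn}{m-1}\,m^N\le12(N+1)\,m^N .
$$

If $m=2$ and $n\ge40$, then $N\ge13$, and $12\cdot14=168<(3/2)^{13}$. If $m=3$ and $n\ge81$, then $N\ge20$, and $12\cdot21=252<(4/3)^{20}$. In each case the inequality $12(N+1)<(1+1/m)^N$ persists for larger $N$ by induction. $\square$

REMARK 3. *In smaller dimensions we obtain a statement about finitely many steps. Assume (4.1) and $n\ge m+2$. Lemma 3 with $N=1$ and Lemma 1 show that, for almost every $C$, almost every direction $\omega$ and every fixed $k$, the quotient $\|\Phi^k(h\omega)\|/h^{(m+1)^k}$ has a finite positive limit as $h\downarrow0$. So the orders reported for M4–M8 fail in every dimension $n\ge5$.*

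REMARK 4. *Lemma 3 uses only the bound (2.8) and the fact that $q_{j+1}-C(Ax,q_j)$ is a rational function of $x,q_1,\dots,q_j$ that does not otherwise involve $C$. Hence Theorem 3(i) also holds for scalar coefficients of the type used in [6]:*

$$
x_{k+1}=y_k-D_k^{-1}\big(f_1(\vartheta_k)F(y_k)+f_2(\vartheta_k)F(x_k)\big),\qquad \vartheta_k=\frac{\|F(y_k)\|^2}{\|F(x_k)\|^2},
$$

*with smooth $f_1,f_2$ such that $f_1(0)=1$ and $f_2(0)=0$. In this case $q_2=C(Ax,q_1)-f_2'(0)\|Jq_1\|^2\|Jx\|^{-2}x$, which is bounded on the unit sphere.*

## 5. Test problems and examples

The three test systems in [1] commute with the cyclic shift of coordinates, and every starting vector there is a multiple of $\mathbf 1=(1,\dots,1)^T$. On this line, $F(t\mathbf 1)=f(t)\mathbf 1$ for a scalar function $f$. The secant equation $D_k(w_k-x_k)=F(w_k)-F(x_k)$ shows that $D_k$ acts on $\mathbf 1$ as the scalar divided difference of $f$. All iterates therefore stay on the line and coincide with the scalar iteration for $f$. The experiments measure the scalar order, whatever the value of $n$. The following examples are treated analytically.

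EXAMPLE 1. The first test system of [1] is $\xi_i^2\xi_{i+1}-1=0$, with indices modulo $n$. Let $n\ge3$ and $\gamma\neq0$, with $G$ nonsingular. After moving the solution $\mathbf 1$ to the origin,

$$
[Jx]_i=2[x]_i+[x]_{i+1},\qquad [JC(u,v)]_i=[u]_i[v]_i+[u]_i[v]_{i+1}+[u]_{i+1}[v]_i .
$$

On the hyperplane $[Jx]_1=0$ we have

$$
[JGx]_1=\gamma[Jx]_2\not\equiv0,\qquad [Jq_1]_1=[x]_1\big(\gamma[Jx]_2-3[x]_1\big)\not\equiv0 .
$$

The last coordinate vector lies in this hyperplane. There $Jq_1=(0,\dots,0,\gamma,1+2\gamma)^T$. The first row of $J^{-1}$ has entries $\ell_j=(-1/2)^{j-1}\ell_1\ne0$, so

$$
[q_1]_1=\gamma\ell_{n-1}+(1+2\gamma)\ell_n=\ell_n\ne0 .
$$

By Theorem 1, one step of M4 on this system has order exactly three along almost every ray, and is unbounded in every neighbourhood of the solution.

EXAMPLE 2. Let $F(u,v)=(u+v^2,\ v+u^2)$ and $\gamma\notin\{-1,-2\}$. For M4, formula (2.7) gives

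$$
R(u,v)=(1+\gamma)(2+\gamma)(u^3-v^3)\Big(\frac vu,\ -\frac uv\Big).
$$

This vanishes on the diagonal, where the order is at least four. The slope $s=v/u$ is sent to $-1/s^2$, so under $R$ almost every direction approaches the two polar axes alternately. We find

$$
j_R=\frac{6|s|(1+s^2)}{1+s^4},
$$

which has only simple zeros on the circle. Thus (3.1) holds with $N=1$ and $c=3/4>1/2$. By Theorem 2, the typical order is three.

The last result shows that convergence itself can fail on a particular system.

THEOREM 4. *Let $\gamma\notin\{-2,-1,1\}$ and*

$$
F(u,v)=(u+v+v^7,\ \ v+v^2),
$$

*with the integral divided difference. For all starting points in the ball of small radius $\rho$ about the simple solution $0$, except for a subset of relative measure $O(\rho^4)$, the iterates of M7 and of M8 are well defined and tend to infinity.*

*Proof.* Write $f(v)=v+v^2$, $g(v)=v+v^7$, $\kappa=1+\gamma$ and $\bar v=v+\gamma f(v)$. Square brackets after $f$ or $g$ denote scalar divided differences. Then

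$$
D=\begin{pmatrix}1&g[v,\bar v]\\0&f[v,\bar v]\end{pmatrix}.
$$

The second component therefore follows the scalar method for $f$. Let $v_y,v_z$ be the second components of $y,z$, and let $\psi(v)$ be the next value of $v$. Lemma 2 with $n=1$, where $q_2=0$, gives

$$
v_y=\kappa v^2+O(v^3),\qquad [T]_2=1+(\kappa+1)v+O(v^2),\qquad v_z=O(v^4),\qquad \psi(v)=O(v^4).
$$

Since $\gamma\ne1$, the same lemma applies at the root $-1$ of $f$ and shows that $\psi(v)\to-1$ as $v\to-1$. So the rational function $\psi$ is not identically zero. Hence $0<|\psi(v)|<|v|/2$ for small $v\ne0$.

Now let $v\neq0$ be small, and let $u$ be any number for which

$$
|[F(x)]_1|\ge|v|^5,\qquad |[F(w)]_1|\ge|v|^5.\tag{5.1}
$$

All estimates below are uniform in such $u$. The first equation is linear in $u$, so

$$
[F(y)]_1=g[v,\bar v,v_y](v_y-v)(v_y-\bar v)=av^7(1+O(v)),
$$

where $a=\kappa(1+\kappa+\dots+\kappa^5)\ne0$. By (5.1), $[\Theta]_1$ and $[r]_1$ are $O(v^2)$.

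Put $d=D^{-1}F(y)$. Then $[d]_2=\kappa v^2+O(v^3)$ and $[d]_1=[F(y)]_1-g[v,\bar v][d]_2=O(v^2)$. It follows that

$$
\begin{aligned}
[F(z)]_1&=\big(g[v,\bar v]-g[v_y,v_z][T]_2\big)[d]_2-[\Theta+r]_1[d]_1\\
&=-\kappa(\kappa+1)v^3+O(v^4).
\end{aligned}
$$

Thus $[S]_1=[F(z)]_1/[F(y)]_1$ has size $v^{-4}$, and $[H]_1=[S]_1(1+O(v))$ for both methods. Also $[z]_1=O(v^3)$ and $[D^{-1}F(z)]_1=[F(z)]_1+O(v^4)$. The next value of $u$ is therefore

$$
u^+=-\frac{\kappa^2(\kappa+1)^2}{a\,v}\,(1+O(v)).
$$

At the new point, $[F(x)]_1=u^++O(v)$ and $[F(w)]_1=\kappa u^++O(v)$, so (5.1) holds again. By induction all iterates are defined, $v_k\to0$ and $|u_k|\to\infty$.

Both functions in (5.1) are affine in $u$, with slopes $1$ and $\kappa$. The points of the ball that violate (5.1) therefore have area $O(\rho^6)$. $\square$

## 6. Conclusions

We have determined the order of the two- and three-step iterations (2.1)–(2.3) on almost all large systems. Under (2.4) and (4.1), for almost every second derivative, they converge from a set of density one. The order is exactly three for two steps if $n\ge40$, and exactly four for three steps if $n\ge81$. The choice $T_k=H_k=\mathbf 1$ attains these orders from a full neighbourhood of the solution. On such systems the vector coefficients therefore give no gain in order. On particular systems they can turn convergence into divergence.

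The bounds 40 and 81 come from our proof, and we have not established the typical order for almost all systems below them. Sparse or symmetric second derivatives form null sets and are not covered by Theorem 3, although Theorem 2 applies whenever (3.1) can be checked. We have also not treated the variants in [1] that use an additional value of $F$ or coefficients outside the class (2.3).
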